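# When Is a Locally Stable Neural ODE Accurate on Its Whole Region of Attraction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zubov projection layer produces a neural ODE together with its exact region of attraction. We ask whether such a model can be uniformly accurate on the whole region that it certifies. In every dimension, the answer is yes when the true region is bounded and its trajectories accumulate on equilibria in backward time. Periodic orbits on the boundary can force a positive error, whatever the size of the networks. For Morse–Smale systems of dimension at most four, we give a necessary and sufficient condition: the converging trajectories that leave each periodic orbit must form a manifold that fibers over that orbit. The condition holds for the reversed Van der Pol oscillator and fails for a polynomial double-well oscillator. For a family of four-dimensional systems indexed by links in a solid torus, it holds exactly when the link is a closed braid.

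## I. Introduction

A learned model of an ordinary differential equation (ODE)

$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$

is most useful when it comes with a region in which it can be trusted. Harting, Johansson, Tarbouriech, and Barreau [1] introduced a projection layer whose output $\hat f$ has a stable equilibrium with an exactly known region of attraction (ROA), $\widehat{\mathcal R}=\{V<1\}$. They fit the model on $\widehat{\mathcal R}$ and suggest this set as its operating region.

Their approximation theorem concerns a different set, namely a compact subset of the true ROA $\mathcal R$ that is fixed before the model is chosen. It gives no estimate near $\partial\widehat{\mathcal R}$, where the constraint is strongest. There the model must be tangent to a closed hypersurface, although the true boundary may have corners or spiral forever. We determine when the error can be made small on all of $\widehat{\mathcal R}$.

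### A. Related Works

Projection along the gradient of a learned Lyapunov function originates in [2], and [1] combines it with maximal Lyapunov functions [3]. More recently, Liu [4] constructed strict neural Lyapunov functions whose sublevel sets exhaust the ROA, and Jongeneel [5] proved a universality theorem for Lyapunov functions built from invertible networks. Kvalheim [6] studies the topology of spaces of Lyapunov functions through their sublevel sets. These works require the flow to cross the level sets. Our problem requires, in addition, that the outermost level set be almost tangent to the flow at every point.

Under hyperbolicity and transversality assumptions, the ROA boundary is a union of stable manifolds [7], and conditions for its Hausdorff continuity are given in [8]. These results do not say whether a uniformly small change of $f$ can make the boundary a smooth invariant sphere. We are not aware of earlier work on that question.

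Several of our tools are borrowed. The normalization argument in Lemma 2 is in the style of Sacker and Sell [9] and Mañé [10]. Definition 3 adapts the notion of movability from the theory of closed one-forms [11]. The construction in Proposition 2 is inspired by Wilson's plugs [12].

### B. Contributions

**An error bound up to the boundary:** For any smooth system with an exponentially stable equilibrium, we bound the achievable error by the speeds that trajectories attain in the distant past (Theorem 1). The bound is zero for systems with a strictly decreasing energy. For such systems, it extends the approximation result of [1] up to the boundary of the model ROA.

**An exact criterion:** For Morse–Smale systems with $n\le4$, arbitrarily accurate models exist if and only if every boundary cycle is fibered (Theorem 2). The same holds in all dimensions when the cycles have at most two unstable Floquet multipliers. Necessity does not assume that $\widehat{\mathcal R}$ is contained in, or close to, $\mathcal R$.

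**Robust obstructions:** In every dimension $n\ge2$, some polynomial vector fields have a positive error floor. We compute the sharp asymptotic error of inner approximations for a planar example (Proposition 1), and relate the four-dimensional case to braids (Corollary 1).

### C. Organization

Section II states the problem. Section III builds models from hypersurfaces, and Section IV proves the general bound. Section V establishes the criterion, Section VI gives examples, and Section VII concludes. The longer proofs are in the Appendix.

### D. Notation

We write $\pi^t$ for the flow of $f$, $B_r$ for the open ball of radius $r$ at the origin, and $A^\circ$ for the interior of $A$. The sphere $\mathbb S^n$ is identified with $\mathbb R^n\cup\{\infty\}$. Compact manifolds may have boundary and may be disconnected. Homology has coefficients in $\mathbb Z_2$.

## II. Preliminaries and Problem Formulation

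### A. Preliminaries

*Zubov models.* Let $f_0$ be a continuous vector field with $f_0(0)=0$, and let $\omega$ be continuous and positive definite. Let $V\in\mathcal C^1(\mathbb R^n)$ be positive definite, with the origin as its only critical point. We take $V$ to be radially unbounded, as in the implementation in [1]. With $v\triangleq\nabla V/\|\nabla V\|$ and $v(0)\triangleq0$, the layer returns

$$\hat f\triangleq f_0-vv^\top f_0-v\,\omega\,(1-V^2). \tag{2}$$

A *model* is such a triple for which $\hat f$ is locally Lipschitz. Since

$$\nabla V^\top\hat f=-\|\nabla V\|\,\omega\,(1-V^2),$$

its ROA is $\widehat{\mathcal R}=\{V<1\}$. The closure $\widehat B\triangleq\{V\le1\}$ and the boundary $\{V=1\}$ are compact and invariant in both time directions.

*Morse–Smale systems.* A smooth vector field on $\mathbb S^n$ is Morse–Smale if its nonwandering set consists of finitely many hyperbolic equilibria and periodic orbits $\sigma_i$, whose stable and unstable manifolds meet transversally. We use three known facts.

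- **(F1)** The manifolds $W^u(\sigma_i)$ are embedded, and they can be numbered so that $\bigcup_{j\le i}W^u(\sigma_j)$ is closed for every $i$ [13]. The word *earlier* refers to this numbering.
- **(F2)** A periodic orbit $\gamma$ of period $p$ has a smooth *phase* $\phi_\gamma:W^u(\gamma)\to\mathbb R/p\mathbb Z$ with $\phi_\gamma\circ\pi^t=\phi_\gamma+t$. Its level sets are the *isochrons* [14]. If $w\in\ker d\phi_\gamma$, then $D\pi^tw\to0$ as $t\to-\infty$. For an equilibrium, this decay holds for all vectors tangent to $W^u$. The time-reversed statements hold for stable manifolds.
- **(F3)** The field is topologically stable [15]. In particular, for every $\delta>0$ and every sufficiently $\mathcal C^0$-close $\mathcal C^1$ field $Y$, some continuous map within $\delta$ of the identity sends each orbit of $Y$ into an orbit of the given field.

### B. Problem Formulation

The following assumption is in force throughout.

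**Assumption 1.** The field $f$ is $\mathcal C^\infty$, $n\ge2$, $f(0)=0$, and $Df(0)$ is Hurwitz.

The *error* of a model is

$$e(\hat f)\triangleq\sup_{x\in\widehat{\mathcal R}}\|f(x)-\hat f(x)\|.$$

Shrinking $\widehat{\mathcal R}$ to a point makes the error small, so we exclude this possibility.

**Definition 1.** The field $f$ is *faithfully approximable* if, for some $r>0$, there are models with $B_r\subset\widehat{\mathcal R}$ and arbitrarily small error. A model is *sound* if $\nabla V^\top f<0$ on $\widehat B\setminus\{0\}$.

A sound model has $\widehat B\subset\mathcal R$, so its certificate also holds for the true system.

**Problem:** Characterize the faithfully approximable vector fields, and determine whether they admit accurate sound models whose ROAs exhaust $\mathcal R$.

## III. From Sections to Models

Choose a positive definite quadratic form $q$ with $\nabla q^\top f<0$ on $\{0<q\le1\}$, and let $S\triangleq\{q=1\}$. The map $\Phi(\theta,t)\triangleq\pi^{-t}\theta$ is a diffeomorphism from its open domain $\mathcal D\subset S\times\mathbb R$ onto $\mathcal R\setminus\{0\}$.

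A *section* $\Sigma$ is the image of a graph $\{t=h(\theta)\}\subset\mathcal D$, with $h$ smooth on $S$. Its *time function* $L\triangleq t-h(\theta)$ satisfies $L\circ\pi^t=L-t$. Hence $dL$ is invariant under the flow and $dL(f)=-1$. The section bounds the compact set $B_\Sigma\triangleq\{L\le0\}\cup\{0\}$, and the flow crosses it with *normal speed* $1/\|dL\|$.

**Lemma 1.** Let $\Omega\subset\mathbb R^n$ and $K\subset B_\Sigma^\circ$ be compact. Suppose that the normal speed is less than $\varepsilon$ on $\Sigma\cap\Omega$. Then there is a sound model with $\widehat B=B_\Sigma$, with $\hat f=f$ on $K$, and with $\|f-\hat f\|<\varepsilon$ on $\widehat B\cap\Omega$.

*Proof.* Let $\chi\in\mathcal C_c^\infty(\mathcal D)$ equal one between the graphs of $0$ and $h$. The time-one map of $-\chi h\,\partial_t$ extends by the identity to a diffeomorphism $\Psi$ of $\mathbb R^n$. It preserves each oriented trajectory and maps $\Sigma$ to $S$. Thus $V\triangleq q\circ\Psi$ satisfies $\{V\le1\}=B_\Sigma$, and $\alpha\triangleq-v^\top f$ is positive on $B_\Sigma\setminus\{0\}$. For $0<\eta<1$, set

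$$f_0\triangleq f,\qquad \omega\triangleq\frac{|\alpha|}{\max\{1-V^2,\eta\}}+\max\{V-1,0\}.$$

By (2), $\hat f=f$ wherever $1-V^2\ge\eta$. This includes a neighborhood of the origin, so $\hat f$ is locally Lipschitz. On the rest of $B_\Sigma$, we have $\|f-\hat f\|\le\alpha$. Since $\alpha$ equals the normal speed on $\Sigma$, compactness gives the result for small $\eta$. ∎

**Remark 1.** The function $V$ above is the squared norm of a bi-Lipschitz diffeomorphism, which is the form used in [1]. Our error bounds pass to any class of network models that is dense in the sense assumed there. Indeed, the proof of [1, Corollary 1] approximates $\hat f$ and $V$ on a small compact neighborhood of $\widehat B$. The new ROA is connected, so it stays in that neighborhood. Our negative results need no density assumption.

## IV. An Error Bound in Every Dimension

Define the *asymptotic speed*

$$c^*\triangleq\sup_x\ \liminf_{t\to-\infty}\|f(\pi^tx)\|,$$

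where $x$ ranges over the points of $\mathcal R$ with bounded backward trajectory.

**Theorem 1.** For all compact sets $K\subset\mathcal R$ and $\Omega\subset\mathbb R^n$, and every $\varepsilon>0$, there is a sound model with $K\subset\widehat{\mathcal R}$ and

$$\|f-\hat f\|<c^*+\varepsilon\quad\text{on }\widehat B\cap\Omega.$$

In particular, if $\mathcal R$ is bounded and $c^*=0$, then $f$ is faithfully approximable.

*Proof.* We construct a section made of plateaus on which the flow is slow, joined by walls almost parallel to the flow. Enlarge $K$ to a positively invariant compact subset of $\mathcal R$, and let

$$G\triangleq\{\|f\|<c^*+\varepsilon\}\cup(\mathbb R^n\setminus\Omega).$$

Every backward trajectory from $S$ visits the open set $G\setminus K$. Hence there are a finite open cover $\{U_i\}$ of $S$ and times $t_i$ with $\Phi(U_i\times\{t_i\})\subset G\setminus K$.

Obtain functions $\beta_i$ by adding small constants to a partition of unity subordinate to this cover. Then any index maximizing $\beta_i(\theta)$ has $\theta\in U_i$. By Sard's theorem, we can choose the constants so that, for every index set $I$ and every $j\in I$, zero is a regular value of $(\beta_i-\beta_j)_{i\in I\setminus\{j\}}$. Set

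$$w_i\triangleq\frac{e^{\lambda\beta_i}}{\sum_je^{\lambda\beta_j}},\qquad h_\lambda\triangleq\sum_iw_it_i,\qquad\text{so that}\quad dh_\lambda=\lambda\sum_iw_i(t_i-h_\lambda)\,d\beta_i. \tag{3}$$

We claim that for large $\lambda$ the graph of $h_\lambda$ defines a section disjoint from $K$, with normal speed less than $\varepsilon$ outside $G$. By compactness, it suffices to check this along sequences with $\lambda\to\infty$, $\theta_\lambda\to\theta$, and $w_i(\theta_\lambda)\to w_i^*$.

The limiting weights are supported on the set $I$ of maximizing indices at $\theta$. Thus $h^*\triangleq\sum w_i^*t_i$ lies between $\min_It_i$ and $\max_It_i$. It follows that $(\theta,h^*)\in\mathcal D$ and, by positive invariance, that $\Phi(\theta,h^*)\notin K$.

The coefficients $w_i^*(t_i-h^*)$ sum to zero. If they all vanish, then $h^*=t_i$ for some $i\in I$, and $\Phi(\theta,h^*)\in G$. Otherwise, the regular-value condition and (3) give $\|dh_\lambda(\theta_\lambda)\|\to\infty$, so the normal speed tends to zero. This proves the claim.

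On $G\cap\Omega$, the normal speed is at most $\|f\|<c^*+\varepsilon$. Positive invariance gives $K\subset B_\Sigma^\circ$, and Lemma 1 applies. ∎

By LaSalle's principle, $c^*=0$ whenever some continuous function decreases strictly along nonconstant trajectories. This covers gradient systems and the two-machine power system in [1]. No hyperbolicity on $\partial\mathcal R$ is needed.

## V. The Fibering Criterion

When $c^*>0$, the answer depends on how trajectories leave the boundary. In this section we add the following assumption.

**Assumption 2.** There is a compact domain $D\subset\mathbb R^n$ with smooth boundary and $0\in D^\circ$ such that $f$ points strictly outward on $\partial D$, and $f|_D$ extends to a smooth Morse–Smale field on $\mathbb S^n$.

No trajectory enters $D$, so $\mathcal R\subset D$. We may therefore use the flow and invariant manifolds of the extension. A periodic orbit $\gamma$ is a *boundary cycle* if

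$$W_\gamma\triangleq W^u(\gamma)\cap\mathcal R$$

is nonempty. Given a section $\Sigma$, the manifold $M_\gamma\triangleq W^u(\gamma)\cap\Sigma$ parameterizes the trajectories from $\gamma$ to the origin, and $W_\gamma\cong M_\gamma\times\mathbb R$. The dimension of $M_\gamma$ is the number of unstable Floquet multipliers of $\gamma$. A *tangency* is a critical point of $\phi_\gamma|_{M_\gamma}$, that is, a point where an isochron is tangent to $\Sigma$.

**Definition 2.** A boundary cycle $\gamma$ is *fibered* if $M_\gamma$ is the interior of a compact manifold that is a smooth fiber bundle over the circle, with projection homotopic to $\phi_\gamma$ on $M_\gamma$.

Changing the section changes the phase by a real-valued function, so this definition does not depend on $\Sigma$.

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that $n\le4$, or that every boundary cycle has at most two unstable Floquet multipliers. Then the following are equivalent:

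- (a) The field $f$ is faithfully approximable.
- (b) For every compact $K\subset\mathcal R$ and $\varepsilon>0$, some sound model has $K\subset\widehat{\mathcal R}$ and $e(\hat f)\le\varepsilon$.
- (c) Every boundary cycle is fibered.
- (d) Some section has no tangencies.

The implications (d)⇒(b)⇒(a) hold without the restriction on dimension or multipliers.

### A. Tangencies Control the Normal Speed

The first lemma shows that a section becomes almost tangent to the flow when it is transported backward, unless it has a tangency. Its proof is in Appendix A.

**Lemma 2.** Let $\Sigma$ have time function $L$. Let $x_k\in\mathcal R\setminus\{0\}$ satisfy $L_k\triangleq L(x_k)\to\infty$ and $\pi^{L_k}x_k\to y\in\Sigma$. Suppose that either

1. the covectors $dL_{x_k}$ are bounded, or
2. the points $x_k$ lie in a compact subset of some $W^u(\gamma)$, and the restrictions of $dL_{x_k}$ to $T_{x_k}W^u(\gamma)$ are bounded.

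Then $y$ is a tangency for some boundary cycle.

The next lemma removes tangencies one cycle at a time. Its proof is in Appendix B.

**Lemma 3.** Suppose that $\Sigma$ has no tangencies for the cycles earlier than $\gamma$. Then $M_\gamma$ consists of a compact codimension-zero submanifold $P$ with an open collar attached along $\partial P$. If $\phi_\gamma|_P$ is homotopic to a bundle projection, then $\gamma$ is fibered, and some section has no tangencies for $\gamma$ or for any earlier cycle.

We call $P$ a *core* of $M_\gamma$.

### B. What an Accurate Model Forces

Let $P$ be a compact manifold with a circle-valued map $\phi$. Write $\widetilde P$ for the induced $\mathbb Z$-cover, and $\tilde\phi:\widetilde P\to\mathbb R$ for the lift of $\phi$.

**Definition 3.** The manifold $P$ *drains* if there is a homotopy $F_t:P\to P$, $t\ge0$, with $F_0=\mathrm{id}$, such that the net change of $\phi$ along $F_{[0,t]}(x)$ tends to $-\infty$ uniformly in $x$. It *drains homologically* if every class in $H_*(\widetilde P)$ has a representative in $\{\tilde\phi\le-c\}$ for every $c$.

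Draining implies homological draining.

**Remark 2.** A core $P$ is a deformation retract of $W_\gamma$. The retraction changes the phase by a continuous real-valued function, which is bounded on compact sets. To verify Definition 3 for $P$, it therefore suffices to find the homotopy, or the representatives of a given class, over a compact subset of $W_\gamma$. For the same reason, both properties are invariant under homotopy equivalences that preserve the class of $\phi$.

The following two lemmas are proved in Appendices C and D.

**Lemma 4.** If $f$ is faithfully approximable, then every core drains homologically. If its cycle is a source, then the core drains.

**Lemma 5.** If $P$ drains homologically, then each component has Euler characteristic zero, and $\phi$ is not null-homotopic on it. Moreover, $\phi$ is homotopic to a bundle projection if either

1. $P$ drains homologically and $\dim P\in\{1,2\}$, or
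2. $P$ drains and is a three-dimensional submanifold of $\mathbb S^3$.

### C. Proof of Theorem 2

Assume (d). By Lemma 2, the minimum of $\|dL\|$ on the section $\{L=\ell\}$ tends to infinity as $\ell\to\infty$. These sections eventually enclose $K$, so Lemma 1 with $\Omega=D$ gives (b). Clearly, (b) implies (a).

It remains to show that each of (a) and (c) implies both (c) and (d). We argue by induction over the boundary cycles in the order (F1). Suppose that $\Sigma$ has no tangencies for cycles earlier than $\gamma$, and let $P$ be the core given by Lemma 3. By hypothesis, either $\dim P\le2$, or $\gamma$ is a source and $P\subset\Sigma\cong\mathbb S^3$.

If (a) holds, then Lemma 4 verifies one of the two conditions of Lemma 5.

If (c) holds, write $M_\gamma$ as the interior of a compact bundle $P'$. Lift the backward rotation of the circle to a flow on $P'$. Follow it by a map $P'\to M_\gamma$ that pushes in a thin boundary collar and fixes $P$. This homotopy of $P$ stays in a compact subset of $M_\gamma$, and its phase tends uniformly to $-\infty$. By Remark 2, $P$ drains, and Lemma 5 again applies.

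In both cases, $\phi_\gamma|_P$ is homotopic to a bundle projection. Lemma 3 shows that $\gamma$ is fibered and completes the induction step. ∎

## VI. Examples

### A. Two Planar Oscillators

For the reversed Van der Pol oscillator studied in [1], $M_\gamma$ is a circle on which the phase has degree $\pm1$. Theorem 2 gives arbitrarily accurate sound models.

Now consider the double-well oscillator

$$\dot x_1=x_2,\qquad \dot x_2=x_1-x_1^3+(E-1)x_2,\qquad E\triangleq\tfrac12x_2^2-\tfrac12x_1^2+\tfrac14x_1^4, \tag{4}$$

with the sink $(1,0)$ playing the role of the origin.

**Proposition 1.** System (4) is not faithfully approximable. Moreover, the infimum of $e(\hat f)$ over sound models with $K\subset\widehat{\mathcal R}$ tends to $\sqrt2$ as the compact set $K$ exhausts $\mathcal R$.

*Proof.* We have $\dot E=(E-1)x_2^2$. The curve $\gamma=\{E=1\}$ is a periodic orbit on which $\operatorname{div}f=x_2^2$, so it is a hyperbolic source. It surrounds two hyperbolic sinks and a saddle, and the saddle sends one unstable separatrix to each sink. Assumption 2 holds on a disc slightly larger than $\{E\le1\}$.

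By LaSalle's principle, all nonconstant trajectories in $\mathcal R$ come from $\gamma$, except for one separatrix. Thus $M_\gamma$ is an open arc, and $\gamma$ is not fibered. Theorem 2 gives the first claim.

On $\gamma$, with $y=x_1^2$, we have $\|f\|^2=2+y(2-\tfrac52y+y^2)$, whose minimum is $2$. Hence $c^*=\sqrt2$, and Theorem 1 gives the upper bound.

For the lower bound, let $\vartheta$ be the arclength coordinate of the nearest point of $\gamma$, oriented by the flow. Choose a thin closed annulus $N$ around $\gamma$, with $f$ pointing outward, on which $\nabla\vartheta^\top f>(\sqrt2-\varepsilon)\|\nabla\vartheta\|$. The set $\mathcal R\cap N$ is the half-strip swept out backward from the arc $\mathcal R\cap\partial N$. On it, $\vartheta$ has a real lift that is bounded on the arc and unbounded below.

Suppose that $K$ contains a point where this lift is below its infimum on the arc. For a sound model with $K\subset\widehat{\mathcal R}$, the lift attains its minimum over $\widehat B\cap N$ at a point of $N^\circ\cap\partial\widehat B$. There $\nabla\vartheta$ is parallel to $\nabla V$, so $\nabla\vartheta^\top\hat f=0$. Therefore $e(\hat f)>\sqrt2-\varepsilon$. ∎

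The error occurs where the model boundary turns around inside the spiral. By Lemma 1, it can be confined to a set of arbitrarily small area, so a sampled error can miss it.

### B. Higher Dimensions and Braids

Let $\mathbb D^{n-2}$ denote a closed hemisphere of $\mathbb S^{n-2}$. The following result is proved in Appendix E.

**Proposition 2.** Let $n\ge3$, and let $P\subset\mathbb S^1\times\mathbb D^{n-2}$ be a nonempty compact submanifold of codimension zero. There is a system satisfying Assumptions 1 and 2 whose only periodic orbit $\gamma$ is a source, such that $M_\gamma\cong P\setminus\partial P$ and the phase is homotopic to the projection onto $\mathbb S^1$.

A link in a solid torus is a *closed braid* if it is transverse to the fibers of some fibration of the solid torus by discs.

**Corollary 1.**

1. For every $n\ge2$, faithful approximability fails on a nonempty $\mathcal C^1$-open set of smooth systems. This set contains polynomial vector fields.
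2. Let $J$ be a link in the interior of $\mathbb S^1\times\mathbb D^2$, and let $f_J$ be the system on $\mathbb R^4$ given by Proposition 2 for the exterior of $J$. Then $f_J$ is faithfully approximable if and only if $J$ is a closed braid.

*Proof.* For the first claim, use (4) if $n=2$, and Proposition 2 with $P$ a ball otherwise. There is one boundary cycle, and $W_\gamma$ is contractible. By structural stability [16], this persists under perturbations that are $\mathcal C^1$-small near $D$, including polynomial approximations. Lemma 3 provides a core, which is contractible. Lemmas 4 and 5 rule out faithful approximability.

For the second claim, the exterior of a closed braid fibers in the required class, so Theorem 2 gives sufficiency. Conversely, if $f_J$ is faithfully approximable, then the exterior drains by Lemma 4 and Remark 2. By Lemma 5, it fibers in the class of the $\mathbb S^1$ coordinate. This class vanishes on the meridians of $J$, so the fibers meet the tori around $J$ in meridians. Capping them with discs gives a fibration of the solid torus transverse to $J$. It induces an isomorphism of fundamental groups, so its fibers are discs. ∎

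For example, the central circle of the solid torus gives a faithfully approximable system. Tying a small trefoil in that circle destroys the property, although the homology of $M_\gamma$ does not change.

## VII. Conclusion and Perspectives

Uniform accuracy on the certified region is achievable for systems with a bounded ROA and a strictly decreasing energy. For Morse–Smale systems of dimension at most four, it is equivalent to a fibering condition at the boundary cycles. Whenever it is achievable in these settings, the models can also be chosen sound, with ROAs that exhaust the true one.

We have not obtained an exact criterion for $n\ge5$ with three or more unstable multipliers. There, condition (d) remains sufficient and Lemma 4 remains an obstruction. Chaotic boundaries are covered only by Theorem 1, and we give no bounds on network size.

## Appendix

### A. Proof of Lemma 2

Let $m_k$ be the maximum of $\|dL\|$ along $\pi^tx_k$, $0\le t\le L_k$, attained at $z_k=\pi^{t_k}x_k$. Invariance of $dL$ and Grönwall's inequality give

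$$\|dL_{\pi^tx}\|\le e^{C|t|}\|dL_x\|,\qquad C\triangleq\max_D\|Df\|. \tag{5}$$

We first show that $m_k$ is bounded. Otherwise, pass to a subsequence with $m_k\to\infty$, $z_k\to z\in\overline{\mathcal R}$, and $dL_{z_k}/m_k\to\xi$. Then $\|\xi\|=1$ and $\xi(f(z))=0$. Write $\xi_t\triangleq\xi\circ(D\pi^t(z))^{-1}$.

Since $dL$ is bounded on $\Sigma$, (5) gives $L_k-t_k\to\infty$. Hence $\|\xi_t\|\le1$ for all $t\ge0$. The identity $\xi(w)=\xi_t(D\pi^tw)$, together with (F2) and $\xi(f(z))=0$, shows that $\xi$ annihilates the tangent space of the stable manifold through $z$.

If $t_k\to\infty$ along a subsequence, the same argument in backward time shows that $\xi$ annihilates the tangent space of the unstable manifold. If $t_k$ is bounded, then (5) excludes case 1. In case 2, we then have $z\in W^u(\gamma)$, and the restrictions of $dL_{z_k}$ to $T_{z_k}W^u(\gamma)$ are bounded. So $\xi$ again annihilates the unstable tangent space. Transversality gives $\xi=0$, a contradiction.

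Thus $m_k$ is bounded. Since $\pi^{-t}y=\lim_k\pi^{L_k-t}x_k$, the covector $dL$ is bounded along the backward trajectory of $y$. As $dL(f)=-1$, this trajectory cannot converge to an equilibrium. Hence $y\in M_{\gamma'}$ for a boundary cycle $\gamma'$. By (F2), $dL_y$ annihilates $\ker d\phi_{\gamma'}$. This kernel is therefore contained in $T_yM_{\gamma'}$, and the two spaces have equal dimension. So $y$ is a tangency. ∎

### B. Proof of Lemma 3

Write $M=M_\gamma$ and $\phi=\phi_\gamma$. Choose a compact neighborhood $U$ of $\gamma$ in $W^u(\gamma)$, with smooth boundary on which $f$ points strictly outward. Define $\tau$ on $W^u(\gamma)\setminus\gamma$ by $\pi^{-\tau(x)}x\in\partial U$. Each set $M\cap\{\tau\le c\}=\Sigma\cap\pi^c(U)$ is compact.

*The core.* For $\mu\in[0,1]$, the form

$$\beta_\mu\triangleq(1-\mu)\,d\tau+\mu\,d\phi$$

is flow-invariant and satisfies $\beta_\mu(f)=1$. We claim that no $\beta_\mu$ vanishes on $T_yM$ when $\tau(y)$ is large.

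Otherwise, take such points $y_k\to y\in\Sigma$, with parameters $\mu_k$ and $\tau(y_k)\to\infty$. Then $\beta_{\mu_k}=-dL$ on $T_{y_k}W^u(\gamma)=T_{y_k}M\oplus\mathbb Rf$. By invariance, the same equality holds at $x_k\triangleq\pi^{-\tau(y_k)}y_k\in\partial U$, where the forms $\beta_\mu$ are uniformly bounded. Case 2 of Lemma 2 shows that $y$ is a tangency. Since $\tau(y_k)\to\infty$, we have $y\notin W^u(\gamma)$. By (F1), this tangency belongs to an earlier cycle, a contradiction.

Thus, on some set $M\cap\{\tau\ge c\}$, the segment from $d\tau$ to $d\phi$ avoids zero. Separation and a partition of unity give a vector field $Z$ on this set with

$$d\tau(Z)=1,\qquad d\phi(Z)>0.$$

Its flow identifies the set with $\{\tau=c\}\times[c,\infty)$. Hence $P\triangleq M\cap\{\tau\le\ell\}$, with $\ell=c+1$, is a core.

*The correction.* Suppose that $\phi+g$ is a bundle projection on $P$, with $g$ smooth and real-valued. The collar shows that $\gamma$ is fibered. The projection is a submersion on $\partial P$, and hence on every level of $\tau$ in some interval $[\ell_0,\ell]$, with $c<\ell_0<\ell$.

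Choose $\ell_0<\ell_1<\ell_2<\ell$. Let $\chi$ be smooth, equal to one below $\ell_1$ and zero above $\ell_2$. Let $\psi$ be smooth and nondecreasing, constant below $\ell_0$ and zero above $\ell$, with $\psi'>0$ on $[\ell_1,\ell_2]$. Set

$$g_1\triangleq\chi(\tau)g+\lambda\psi(\tau).$$

For large $\lambda$, the form $d(\phi+g_1)$ has no zero on $M$:

- For $\tau\le\ell_0$, it equals $d(\phi+g)$.
- For $\ell_0\le\tau\le\ell_1$, its restriction to the level set of $\tau$ is that of $d(\phi+g)$.
- For $\ell_1\le\tau\le\ell_2$, its value on $Z$ is $\lambda\psi'(\tau)$ plus a bounded term.
- For $\tau\ge\ell_2$, its value on $Z$ is $d\phi(Z)+\lambda\psi'(\tau)>0$.

Let $A$ be the union of the earlier unstable manifolds. By (F1), $M$ is a closed submanifold of the open set $\Sigma\setminus A$. Since $g_1$ has compact support, it extends to some $\bar g\in\mathcal C_c^\infty(\Sigma\setminus A)$. The section $\{\pi^{\bar g(y)}y\mid y\in\Sigma\}$ has phase $\phi+g_1$ for $\gamma$, and unchanged phases for all earlier cycles. ∎

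### C. Proof of Lemma 4

Fix $r$ as in Definition 1, and decrease it so that $B_{2r}\subset\mathcal R$. All models below have $B_r\subset\widehat{\mathcal R}$.

*Step 1: Comparing the two ROAs.* Let $K\subset\mathcal R$ be compact and let $\delta>0$. We show that every model with sufficiently small error satisfies $K\subset\widehat B\subset D$ and admits a continuous map

$$H:\widehat B\to\mathcal R,\qquad \|H(x)-x\|\le\delta. \tag{6}$$

For small error, $\hat f$ points outward on $\partial D\cap\widehat B$. No model trajectory in $\widehat{\mathcal R}$ can then enter $D$, so $\widehat B\subset D$.

Enlarge $K$ so that it is connected and contains the origin, and choose $t_0$ with $\pi^{t_0}K\subset B_{r/2}$. Suppose that $K$ meets $\partial\widehat B$. The model trajectory through such a point stays in $\partial\widehat B$. For small error, Grönwall's inequality places it in $B_r$ at time $t_0$, which is impossible. Thus $K\subset\widehat{\mathcal R}$.

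For small $\kappa>0$, the continuous field $\hat f-\kappa\nabla V$ is close to $f$ on $\widehat B$ and strictly decreases $V$ on $\widehat B\setminus B_r$. Extend its difference from $f$ by Tietze's theorem, and smooth the result. This gives a smooth field $Y$ on $\mathbb S^n$, uniformly close to the Morse–Smale extension, with $\nabla V^\top Y<0$ on $\widehat B\setminus B_r$. Every $Y$-trajectory from $\widehat B$ reaches $B_r$.

Let $H$ be given by (F3), with displacement at most $\min\{\delta,r\}$ on $D$. For $x\in\widehat B$, the true trajectory through $H(x)$ meets $B_{2r}$. This proves (6).

*Step 2: The model near the cycle.* Near $\gamma$, take the standard tubular coordinates $(\vartheta,x_s,x_u)$ in which the local unstable and stable manifolds are $\{x_s=0\}$ and $\{x_u=0\}$, with $\vartheta=\phi_\gamma$ on $\gamma$. Let $a=|x_s|$ and $b=|x_u|$ in adapted bundle norms. For small $\rho$, define

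$$N\triangleq\{a,b\le\rho\}\subset N'\triangleq\{a,b<2\rho\}.$$

On $N'$, the true flow satisfies $\dot\vartheta\ge3/4$, $\dot a\le-\nu a$, and $\dot b\ge\nu b$ for some $\nu>0$. On $N'\cap\{a=0\}$, the maps $\vartheta$ and $\phi_\gamma$ differ by a bounded real-valued function. They therefore define the same $\mathbb Z$-covers, which we denote by tildes.

Fix $\eta\in(0,\rho)$, and let $X\triangleq\widehat B\cap N$. For small error, the model satisfies on $X$

$$\dot\vartheta\ge\tfrac12,\qquad \dot b>0\ \text{ where } b=\rho,\qquad \dot a<0\ \text{ where } a\ge\eta.$$

Since $\widehat B$ is invariant, a backward model trajectory can leave $X$ only through $\{a=\rho\}$, and it does so transversally. Stopping it there defines a continuous semiflow $\sigma_t$ on $X$ that preserves $\{a\ge\eta\}$. On a trajectory that has not stopped by time $t$, the lift $\tilde\vartheta$ has decreased by at least $t/2$.

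For a compact set $K\subset N^\circ\cap\mathcal R$, choose $\delta$ so that segments of length at most $\delta$

- stay in $N'$ if they start in $N$;
- stay in $\mathcal R$ if they start in $K$;
- avoid $\{a=0\}$ if they start in $N\cap\{a\ge\eta\}$.

Then $H(X)$ is a compact subset of $O\triangleq N'\cap\mathcal R$. The segments from $x$ to $H(x)$ define a lift $\widetilde H$, which changes $\tilde\vartheta$ by a bounded amount.

*Step 3: Sources.* If $\gamma$ is a source, then no trajectory stops and $O\subset W_\gamma$. Flow the core $P$ backward under $f$ to a compact set $K\subset N^\circ$, and choose a model as above. Next follow the segments from $x$ to $H(x)$, and then follow $H\circ\sigma_t$. This homotopy stays in a compact subset of $W_\gamma$, and its phase tends uniformly to $-\infty$. By Remark 2, $P$ drains.

*Step 4: Saddles.* The set $W\triangleq O\cap\{a=0\}\subset W_\gamma$ is a closed submanifold of $O$, of some codimension $k\ge1$. We use the Thom isomorphism

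$$H_{j+k}(\widetilde O,\widetilde O\setminus\widetilde W)\cong H_j(\widetilde W), \tag{7}$$

which also holds on open subsets of $\widetilde O$ and commutes with their inclusions.

Take a class in $H_j(\widetilde P)\cong H_j(\widetilde W_\gamma)$. By flowing backward, represent it over $W\cap N^\circ$. Under (7), this representative corresponds to a relative cycle $\zeta$ supported over a compact set $K\subset N^\circ\cap\mathcal R$, with $a\ge\eta$ on $\partial\zeta$ for some $\eta\in(0,\rho)$. Choose $\delta$ and one model as in Step 2, and set

$$\zeta_t\triangleq(\widetilde H\circ\tilde\sigma_t)_*\zeta.$$

The segments, followed by $\widetilde H\circ\tilde\sigma_s$ for $0\le s\le t$, form a homotopy in $\widetilde O$ that keeps $\partial\zeta$ off $\widetilde W$. Thus $\zeta_t$ and $\zeta$ represent the same relative class.

A point of $\zeta_t$ on $\widetilde W$ comes from a trajectory that has not stopped. It therefore satisfies $\tilde\vartheta<C-t/2$, with $C$ independent of $t$. Let $O_*$ be an open neighborhood of $H(X)$ with compact closure in $O$. Then $\zeta_t$ is supported in the open set

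$$\widetilde O_*\setminus\bigl(\widetilde W\cap\{\tilde\vartheta\ge C-t/2\}\bigr).$$

Applying (7) on this set represents the original class in $\{\tilde\vartheta<C-t/2\}$, over the fixed compact set $W\cap\overline{O_*}$. Letting $t\to\infty$ and using Remark 2 completes the proof. ∎

### D. Proof of Lemma 5

We may assume that $P$ is connected. A triangulation makes the chain complex of $\widetilde P$ finitely generated and free over $\Lambda\triangleq\mathbb Z_2[t,t^{-1}]$.

Suppose that its homology over the fraction field of $\Lambda$ is nonzero. After clearing denominators, we obtain a cycle $z$ and a $\Lambda$-linear cocycle that is nonzero on $z$. A suitable coefficient of this cocycle is a finitely supported $\mathbb Z_2$-cocycle on $\widetilde P$ that is nonzero on $z$. Homological draining moves $z$ off its support, a contradiction.

The homology over the fraction field therefore vanishes. Hence $P$ has Euler characteristic zero. Also, $\phi$ is not null-homotopic, since otherwise $H_0(\widetilde P)=\Lambda$.

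In case 1, $P$ is consequently a circle, annulus, Möbius band, torus, or Klein bottle. On each of these, every essential circle-valued map is homotopic to a bundle projection.

In case 2, we first show that $P$ is irreducible. A smooth sphere in $P^\circ$ bounds two balls in $\mathbb S^3$. If neither is contained in $P$, some properly embedded arc in $P$ crosses the sphere exactly once. Choose lifts of the arc and the sphere to $\widetilde P$ that cross once. Draining moves the lifted sphere off the compact lifted arc, contradicting the invariance of their intersection number modulo two.

Let $\xi:\pi_1(P)\to\mathbb Z$ be induced by $\phi$, and call the lift of $\phi$ to the universal cover the *height*. The lifted draining homotopy never raises the height by more than a constant $C$. Any two points of height at most zero can therefore be joined at height at most $C$: drain any path between them, and add the tracks of its endpoints. This is the connectivity condition for $-\xi$ to belong to the Bieri–Neumann–Strebel invariant of $\pi_1(P)$.

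For compact three-manifold groups, this invariant is symmetric under $\xi\mapsto-\xi$ [17, Corollary F]. When it contains both $\pm\xi$, the group $\ker\xi$ is finitely generated [17, Theorem B1]. Stallings' theorem [18] states that a nonzero class with finitely generated kernel on a compact, orientable, irreducible three-manifold is induced by a fibration over the circle. This proves case 2. ∎

### E. Proof of Proposition 2

Write points of $\mathbb S^n\subset\mathbb C\times\mathbb R^{n-1}$ as $(e^{i\vartheta}\cos u,\ y\sin u)$, with $y\in\mathbb S^{n-2}$ and $u\in[0,\pi/2]$. Start with

$$\dot u=\sin u\cos u,\qquad \dot\vartheta=\chi_1(u),\qquad \dot y=\chi_2(u)Z(y).$$

The cutoffs $\chi_1$ and $\chi_2$ equal one near $0$ and $\pi/2$, respectively, and have small supports. The field $Z$ is a north–south gradient field with source $y_0\notin\mathbb D^{n-2}$.

This system has a source cycle $\gamma=\{u=0\}$, a sink, and a saddle whose stable manifold is $\{u>0,\ y=y_0\}$. Between the supports of the cutoffs, it has a flow box $Q\times[-1,1]$, where $Q=\mathbb S^1\times\mathbb S^{n-2}$.

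Choose a Morse function $g:Q\to(-\frac14,\frac14)$ with regular value zero, with $P=\{g\ge0\}$, and with a local maximum at a negative level. Choose a metric for which $\nabla g$ is Morse–Smale. Let $\chi:[-1,1]\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$ and zero near $\pm1$. In the box, replace the dynamics by

$$\dot\theta=\chi(s)\nabla g(\theta),\qquad \dot s=1-\chi(s)+\chi(s)\bigl(s^2+g(\theta)\bigr). \tag{8}$$

Each critical point $c$ with $g(c)<0$ gives two hyperbolic equilibria $c^\pm=(c,\pm\sqrt{-g(c)})$. There are no other new nonwandering points. Indeed, $\dot s>0$ for $|s|\ge\frac12$, the function $g$ increases away from its critical points, and $\dot s$ has a fixed sign near any nonequilibrium point above a critical point.

We next check transversality. Connections between new equilibria stay in $|s|<\frac12$. There, their stable and unstable manifolds project submersively onto those of $\nabla g$, and the tangent spaces of $W^u(c^+)$ and $W^s(c^-)$ contain $\partial_s$. Hence every connection is transverse, except possibly one from some $c^-$ to some $d^+$. No such connection exists, because $g<0$ along it would force $\dot s<0$ at $s=0$.

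By Sard's theorem, we can also choose $y_0$ so that $\mathbb S^1\times\{y_0\}$ is transverse, within $\{s=1\}$, to the new unstable manifolds. The resulting system is Morse–Smale.

A trajectory from $\gamma$ enters the box at a point $(\theta,-1)$. It either passes through or converges to a new equilibrium. By (8), it passes exactly when the gradient trajectory of $\theta$ reaches $\{g>0\}$. It then exits over $P$, avoids $y_0$, and converges to the original sink. The set of these $\theta$ is $P$ with an open exterior collar attached. This identifies $M_\gamma$ with $P\setminus\partial P$, and the phase is homotopic to $\vartheta$.

Finally, the negative local maximum of $g$ gives a second sink. Place it at infinity, place the original sink at the origin, and let $D$ be the complement of a small attracting ball around infinity. ∎
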